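# PAC-Bayesian Transportation Bounds with Optimal Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transportation bound of Miyaguchi (2019) limits how fast the generalization gap can change along a flow of posteriors. It needs a Lipschitz condition on a Hilbert space, and it charges motion at the worst-case size of the gradient. We prove a transportation bound for arbitrary norms with no Lipschitz condition. It is never larger than the original, it has no $\ln\ln n$ term, and its leading constants are optimal. We also characterize the motion costs that can appear in any bound of this kind. In finite dimension, we reduce the optimization over flows to a static problem with an exact dual. As an example, we bound the cost of low-rank and sparse updates. For sparse updates in dimension $d$, a factor $\sqrt d$ becomes $\sqrt{\ln d}$.

## 1 INTRODUCTION

A learner sees the empirical risk $\hat r_S(f)$ of a predictor $f$ but is judged by its risk $r(f)$. A generalization bound controls the deviation $\Delta_S=r-\hat r_S$. PAC-Bayesian bounds (McAllester, 1999) control its average $Q\Delta_S$ under a posterior $Q$ through the complexity
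$$H_\delta(Q)=\mathrm{KL}(Q\|U)+\ln(1/\delta),$$
where $U$ is a prior. This is usually infinite for a deterministic predictor.

Miyaguchi (2019) proposed to reach such predictors by moving a posterior $Q_t$ along a velocity field $\mu_t$. The main theorem of that paper says that, with probability $1-\delta$, all flows satisfy
$$\frac{d}{dt}Q_t\Delta_S\le 2V_t\sqrt{\frac{H_\delta(Q_t)+c(n)}{n}}+\frac{2LW_t}{\sqrt n},\qquad c(n)=\ln\big(e+\ln^2(2n^2)\big).\tag{1}$$
Here $V_t$ is the speed of the flow measured through the loss, $W_t$ is its Wasserstein speed, and $L$ is a Lipschitz constant. The two terms are called the *chaining cost* and the *transportation cost*. We know of no later strengthening of (1), and it leaves three issues.

- **(I1)** Every gradient must be bounded, and motion must be measured in a Hilbert norm. Heavy tails are excluded, and sparse or low-rank motion gets no discount.
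- **(I2)** It is not known which parts of (1) are necessary, or what the right transportation cost is.
- **(I3)** The speed $V_t$ depends on the unknown distribution. Moreover, the optimal flow and the geometry that it induces were left as open problems.

Our contributions are the following.

- **(C1)** We replace $L/\sqrt n$ by the expected norm of $\nabla\Delta_S$ at a fixed predictor, in any geometry (Theorem 1). The result implies (1), and its leading constants cannot be improved (Theorem 3).
- **(C2)** We give a necessary and sufficient condition for a function to be a valid transportation cost. Every valid cost turns out to be compatible with the optimal chaining cost (Theorem 2).
- **(C3)** We solve the optimal transportation problem for the new bound by duality (Theorem 4), and we give a version with an empirical speed (Corollary 1).
- **(C4)** For flows from the prior to a deterministic predictor, we remove the transportation cost altogether, at the price of a constant factor (Theorem 5).

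Section 2 fixes the setting. Section 3 states the main results and compares them with earlier work. Section 4 treats de-randomization and neural networks, and Section 5 concludes. All proofs are in the appendices.

## 2 PROBLEM SETTING

We first explain where the two costs come from and then fix the notation.

### 2.1 The Transportation Bound in a Nutshell

By the chain rule, the left side of (1) equals $Q_t\langle\mu_t,\nabla\Delta_S\rangle$. Both the location $f\sim Q_t$ and the direction $\mu_t(f)$ may depend on the data. The KL divergence pays for the location. To pay for the direction, Miyaguchi adds Gaussian noise to it and changes measure a second time.

**Our Focus.** Gaussian noise yields a cost whose unit ball is an ellipsoid. We look for the smallest possible payment for the direction, with no restriction on its shape.

### 2.2 Mathematical Formulation

**Conventions.** We write $Qg=\int g\,dQ$ and $x_+=\max(x,0)$, and $\mathbb E$ is the expectation over the sample. We set $0/0=0$. A product with an infinite factor is infinite.

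**Basic Notation and Assumptions.** The sample $S=(z_1,\dots,z_n)$ is drawn from $P^n$, and $P_S$ is its empirical measure. The predictors form a Borel subset $\mathcal F$ of a separable Banach space $B$. For a loss $\ell$, put $r(f)=P\ell(f,\cdot)$, $\Delta(f,z)=r(f)-\ell(f,z)$ and $\Delta_S=P_S\Delta$. We assume that $\Delta$ is differentiable in $f$, and that $\Delta$ and
$$X_{f,v}(z)=\langle v,\nabla\Delta(f,z)\rangle,\qquad v\in B,$$
are jointly measurable.

**Definition 1 (Gauge).** A gauge is a Borel map $(f,v)\mapsto\|v\|_f\in[0,\infty]$ with $\|0\|_f=0$ and $\|\lambda v\|_f=\lambda\|v\|_f$ for $\lambda>0$. It may depend on $P$ and $n$, but not on $S$.

**Assumption 1.** Whenever $\|v\|_f<\infty$, the function $X_{f,v}$ is $P$-integrable with mean zero.

This says that differentiation commutes with $P$, which the proof of (1) also uses. In (1), $B$ is a Hilbert space and the gauge is $\langle v,\Sigma(f)^{-1}v\rangle^{1/2}$ for nonnegative operators $\Sigma(f)$, taken to be infinite off the range of $\Sigma(f)$. That bound further assumes
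$$|\Sigma(f)^{1/2}\nabla\Delta(f,z)|\le L\quad\text{for all }f,z.\tag{2}$$

**Problem Statement.** A *pair* $(Q,\mu)$ consists of a probability measure on $\mathcal F$ and a Borel field $\mu:\mathcal F\to B$. We want to bound
$$J(Q,\mu)=\int P_SX_{f,\mu(f)}\,Q(df)$$
simultaneously for all pairs. Our proofs bound the integral of the positive part, so $J$ is well defined whenever a bound is finite.

## 3 MAIN RESULT

Section 3.1 defines the quantities in the bounds, Section 3.2 states the bounds, and Section 3.3 discusses related work and sketches the proof.

### 3.1 Posterior Flows and Velocity Measures

A *posterior flow* is a family of pairs $(Q_t,\mu_t)$. It *obeys the chain rule* for a function $\varphi$ if $t\mapsto Q_t\varphi$ is locally absolutely continuous with derivative $Q_t\langle\mu_t,\nabla\varphi\rangle$. For $\varphi=\Delta_S$ this reads $\frac d{dt}Q_t\Delta_S=J(Q_t,\mu_t)$, the identity on which (1) is based. A bound for all pairs is therefore a bound for all flows and all times.

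**Definition 2 (Velocities).** The one-sided and two-sided velocities are given by
$$A(f,v)^2=\frac1n\sum_{i=1}^n\int\big(X_{f,v}(z_i)-X_{f,v}(z)\big)_+^2P(dz),\qquad V(f,v)^2=\frac{P_S+P}2X_{f,v}^2.$$
For a pair, $A(Q,\mu)^2=\int A(f,\mu(f))^2Q(df)$, and likewise for $V$.

In (1), $V_t=V(Q_t,\mu_t)$ and $W_t^2=Q_t\|\mu_t\|^2$. Since $PX_{f,v}=0$, we have $A^2\le2V^2$. For fixed $(f,v)$, however, $A^2$ and $V^2$ have the same expectation $PX_{f,v}^2$.

**Definition 3 (Local width).** The local width at $f$ is
$$\rho(f)=\mathbb E\sup_{\|v\|_f\le1}P_SX_{f,v}.$$

For a norm, this is the expected dual norm of $\nabla\Delta_S(f)$. It involves no supremum over predictors.

### 3.2 Transportation Bounds with Optimal Costs

**Theorem 1 (Transportation bound).** Fix a gauge satisfying Assumption 1, a prior $U$, and numbers $\varepsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all pairs satisfy
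$$J(Q,\mu)\le A(Q,\mu)\sqrt{\frac{2\big(H_\delta(Q)+\ln(1+1/\varepsilon)\big)}n}+(1+\varepsilon)\,Q\big[\rho\,\|\mu\|\big]=:\iota(Q,\mu).\tag{3}$$

**Remark (Comparison with (1)).** For the Hilbert gauge, Jensen's inequality gives
$$\rho(f)^2\le\frac1nP|\Sigma(f)^{1/2}\nabla\Delta(f,\cdot)|^2,$$
which is at most $L^2/n$ under (2). With $\varepsilon=1$, (3) then implies
$$\frac d{dt}Q_t\Delta_S\le2V_t\sqrt{\frac{H_\delta(Q_t)+\ln2}n}+\frac{2L\,Q_t\|\mu_t\|}{\sqrt n}.$$
As $\ln2<c(n)$ and $Q_t\|\mu_t\|\le W_t$, this is at most (1) for every sample, flow and time.

**Remark (Other dynamics).** The proof uses only that $X_{f,v}(z)$ is measurable, centered, and continuous and linear in $v$. We may thus take $v$ to be a drift together with a diffusion matrix, with $X_{f,v}$ the generator applied to $\Delta$. For a bounded loss we may take $v\in L^1(U)$ to be a jump intensity, with $X_{f,v}=\int(\Delta(g,\cdot)-\Delta(f,\cdot))v(g)\,U(dg)$. The loss then need not be continuous.

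Could another argument produce a better transportation cost? The next theorem describes all possible costs. Let $p(f,v)$ be a gauge such that $X_{f,v}$ is centered and square integrable whenever $p(f,v)<\infty$. Write $Qp(\mu)=\int p(f,\mu(f))\,Q(df)$ and
$$\kappa_p^2=\sup_{f\in\mathcal F}\ \mathbb E\sup_{v:\,p(f,v)<\infty}\frac{n\,\big(P_SX_{f,v}-p(f,v)\big)_+^2}{V(f,v)^2}.$$

**Theorem 2 (Characterization of transportation costs).**

(a) For every prior and every $\delta$, with probability at least $1-\delta$, all pairs satisfy
$$J(Q,\mu)\le A(Q,\mu)\sqrt{\frac{2(H_\delta(Q)+\ln2)}n}+Qp(\mu)+\frac{2\kappa_pV(Q,\mu)}{\sqrt n}.\tag{4}$$

(b) Conversely, let $a,c\ge0$. Suppose that for every Dirac prior and every $\delta$, with probability at least $1-\delta$, all pairs satisfy
$$J(Q,\mu)\le a\,V(Q,\mu)\sqrt{\frac{H_\delta(Q)+c}n}+Qp(\mu).\tag{5}$$
Then $\kappa_p\le a\sqrt{1+c}$.

(c) Suppose that for each fixed $f$, with probability at least $1/2$, we have $P_SX_{f,v}\le p(f,v)$ for all $v$. Then $\kappa_p\le4$.

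**Remark (Interpretation).** Inequality (4) implies (5) with $a=2\sqrt2$ and $c=\ln2+\kappa_p^2$. So $p$ is a valid cost with bounded constants exactly when $\kappa_p$ is bounded.

Moreover, any bound of the form (5), however it is proved, upgrades to (4). The additive price is $2a\sqrt{1+c}\,V/\sqrt n$, which does not grow with the KL divergence. By (c), one may also replace $(1+\varepsilon)\rho(f)$ by a finite *median* of the supremum in Definition 3, with coefficient one, at the price $8V/\sqrt n$.

**Theorem 3 (Optimality of the constants).** Let $a,b,c\ge0$ be constants. Suppose that for all problems, gauges, priors, $n$ and $\delta$, with probability at least $1-\delta$, all pairs satisfy
$$J(Q,\mu)\le a\,A(Q,\mu)\sqrt{\frac{H_\delta(Q)+c}n}+b\,Q[\rho\|\mu\|].$$
Then $a\ge\sqrt2$ and $b\ge1$. If $a=\sqrt2$ and $b\le1+\varepsilon$, then
$$c\ge\ln(1/\varepsilon)-\tfrac12\ln\ln(1/\varepsilon)-O(1)\qquad(\varepsilon\to0).$$

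Hence $\varepsilon=0$ is impossible in (3), and the term $\ln(1+1/\varepsilon)$ is optimal to first order.

**Remark (Optimal transportation).** To compare two posteriors $Q$ and $Q'$, one can integrate (3) along a flow and minimize over flows. We show that a single pair does at least as well.

Let $\mathcal F\subset\mathbb R^d$ be compact and convex with nonempty interior, and fix the sample. A pair $(R,\mu)$ with $R|\mu|<\infty$ *carries* $Q$ to $Q'$ if
$$R\langle\mu,\nabla\varphi\rangle=Q'\varphi-Q\varphi\qquad\text{for all }\varphi\in C^1(\mathcal F).$$
Let $d^*(Q,Q')$ be the infimum of $\iota(R,\mu)$ over such pairs. If $\Delta_S\in C^1(\mathcal F)$, then on the event of Theorem 1,
$$Q'r\le Q'\hat r_S+d^*(Q,Q')+Q\Delta_S\qquad\text{for all }Q,Q'.$$
Put $p(f,v)=(1+\varepsilon)\rho(f)\|v\|_f$ and $\Gamma=(1+1/\varepsilon)/\delta$, and define
$$\tau(f,y)=\sup_{v\ne0}\frac{(\langle v,y\rangle-p(f,v))_+}{A(f,v)}.$$

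**Theorem 4 (Duality).** Suppose that $p$ and $A$ are finite, jointly continuous and convex in $v$, and that $A(f,v)>0$ for $v\ne0$. Then
$$d^*(Q,Q')=\sup\Big\{Q'\varphi-Q\varphi:\ \varphi\in C^1(\mathcal F),\ \int e^{n\tau(f,\nabla\varphi(f))^2/2}\,U(df)\le\Gamma\Big\}.\tag{6}$$
The infimum defining $d^*$ is attained when it is finite. Furthermore, $d^*(Q,Q')\le\int\iota(Q_t,\mu_t)\,dt$ for every flow from $Q$ to $Q'$ that obeys the chain rule on $C^1(\mathcal F)$.

Every $\varphi$ in (6) satisfies $R\langle\mu,\nabla\varphi\rangle\le\iota(R,\mu)$ for all pairs. So $d^*$ is exactly the best comparison of $Q$ and $Q'$ that the inequalities (3) can give.

By (6), $d^*$ is a sublinear function of $Q'-Q$, and linear mixtures are geodesics. For example, moving a fraction $\eta$ of the mass of $\delta_f$ to $g$ costs $\eta\,d^*(\delta_f,\delta_g)$. Under (1) with $\Sigma=I$, every flow doing this costs at least $2L|f-g|\sqrt{\eta/n}$.

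**Remark (Computational tractability).** For bounded gradients, the unknown velocity can be replaced by an observed one. Let $\hat V(Q,\mu)^2$ be the $Q$-average of the variance of $\langle\mu(f),\nabla\ell(f,\cdot)\rangle$ under $P_S$. Let $Q^\mu$ be the probability measure proportional to $\|\mu\|\,Q$.

**Corollary 1 (Empirical transportation bound).** In the setting of Theorem 1, suppose that $\|-v\|_f=\|v\|_f$ and $|X_{f,v}|\le L\|v\|_f$. With probability at least $1-\delta$, all pairs with $0<Q\|\mu\|<\infty$ satisfy
$$J(Q,\mu)\le2\hat V(Q,\mu)\sqrt{\frac{H_\delta(Q)+\ln3}n}+3Q[\rho\|\mu\|]+24L\,Q[\|\mu\|]\,\frac{H_\delta(Q^\mu)+\ln3}n.$$

Under (2) we have $\rho\le L/\sqrt n$, and the resulting bound contains no unknown quantity.

### 3.3 Comparison with Existing Bounds

**Chained Bounds.** Audibert and Bousquet (2007), Clerico et al. (2022) and Chu and Raginsky (2023) pay for each link of a discrete chain. Their divergences involve an approximation of the predictor or a pair of consecutive predictors. Liu (2025) bounds the expected deviation of a sub-Gaussian process by a rate-distortion integral, which is sharp up to constants for Gaussian processes. Theorems 1 and 2 hold with high probability for all flows at once. They need no net, no prior on links and no sub-Gaussian assumption.

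**Wasserstein Bounds.** Amit et al. (2022), Viallard et al. (2024) and Beck et al. (2026) multiply a transport distance by a regularity constant of the generalization gap, or of its square, over all pairs of predictors. Lemire Paquin et al. (2026) de-randomize through a uniform bound on a Jensen gap. These results need no flow, and they are not comparable with ours in general. Our coefficient $\rho(f)$ concerns one predictor, and uniformity over predictors is paid for only in the direction actually traveled.

**Direction-Dependent Concentration.** The closest result at a single predictor is Theorem 2 of Panchenko (2003). It starts from a quantile condition on a symmetrized process. In our notation, its leading deviation term is $2\sqrt2\,V\sqrt{\ln(1/\delta)/n}$. Theorem 2 replaces $2\sqrt2\,V$ by $\sqrt2A\le2V$, holds for all posteriors, and has a converse. Catoni and Giulini (2017) treat Euclidean directions by Gaussian perturbation. Kuzborskij and Szepesvári (2019) use Efron–Stein variances in PAC-Bayesian bounds.

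**Infimum Convolution (Proof Sketch).** We avoid a prior on directions by using an exponential inequality for suprema, Lemma 1. It is in substance an infimum-convolution inequality of Samson (2007), which builds on Maurey (1991) and Talagrand (1996). We include a proof but do not claim the lemma as new.

The method of mixtures (see de la Peña et al., 2004) makes this inequality uniform in the length of $v$. One change of measure over $f$ then gives Theorem 1. For Theorem 2, we apply the same inequality to a quadratically penalized class and tune the penalty separately for each direction. The static problem in Theorem 4 is modeled on Beckmann's minimal flow problem (Beckmann, 1952; Santambrogio, 2015).

## 4 DE-RANDOMIZATION AND STRUCTURED UPDATES OF NEURAL NETWORKS

### 4.1 De-randomization without a Transportation Cost

By Theorem 3, the infinitesimal bound needs its second term. After integration toward a deterministic predictor, that term can be avoided. Put
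$$\operatorname{dist}(f,g)^2=\frac{P_S+P}2\big(\Delta(f,\cdot)-\Delta(g,\cdot)\big)^2.$$

**Theorem 5 (De-randomization).** Suppose that $f\mapsto\Delta(f,\cdot)$ is differentiable as a map into $L^2(P)$, and fix a prior $U$. With probability at least $1-\delta$, the following holds for all $f^*\in\mathcal F$ and all flows $(Q_t,\mu_t)_{0\le t<t^*}$, $t^*\le\infty$, that obey the chain rule for $\operatorname{dist}(f^*,\cdot)^2$. If $s_t^2=Q_t\operatorname{dist}(f^*,\cdot)^2$ tends to zero as $t\to t^*$, then
$$\Delta_S(f^*)-Q_0\Delta_S\le3s_0\sqrt{\frac{\mathrm{KL}(Q_0\|U)}n}+28\int_0^{t^*}V(Q_t,\mu_t)\sqrt{\frac{H_\delta(Q_t)+\ln2}n}\,dt.$$

For $Q_0=U$, only the chaining cost remains. The proof passes through a pointwise chaining bound of a known type (Audibert and Bousquet, 2007; Li and Xu, 2026). We then observe that the chaining cost of *every* such flow dominates this bound.

### 4.2 Low-Rank and Sparse Updates

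Consider a network with weight matrices $w=(W_1,\dots,W_K)$ of size $m\times m$. Backpropagation gives $\nabla_{W_k}\ell=b_kx_k^\top$, where $x_k$ is the input of layer $k$ and $b_k$ is its backward signal. Suppose that the gradient of $\Delta$ is centered and that $|b_k||x_k|\le\beta_k(w)$, with $0<\beta_k(w)<\infty$. Put $l=\ln(2Km)$ and
$$\nu_k^2=\max\Big\{\big\|P[|b_k|^2x_kx_k^\top]\big\|_{\rm op},\ \big\|P[|x_k|^2b_kb_k^\top]\big\|_{\rm op}\Big\},\qquad\omega_k=\nu_k\sqrt{\frac{2l}n}+\frac{2\beta_kl}{3n}.$$

**Corollary 2 (Low-rank updates).** With probability at least $1-\delta$, all pairs satisfy
$$J(Q,\mu)\le A(Q,\mu)\sqrt{\frac{2(H_\delta(Q)+\ln2)}n}+4\sum_{k=1}^KQ\big[\omega_k\|\mu^{(k)}\|_{\rm nuc}\big],$$
where $\mu^{(k)}$ is the velocity of $W_k$ and $\|\cdot\|_{\rm nuc}$ is the nuclear norm.

No choice of $\Sigma$ in (1) gives a comparable bound, for the following reason.

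**Proposition 1.** Let $\mathcal F=\mathbb R^d$, and let $\nabla\Delta(f,\cdot)$ have mean zero and covariance $\sigma^2I$ for all $f$. For every $\Sigma$ and $L$ satisfying (2), and every $Q$, the transportation cost in (1) is at least $\sigma\sqrt{2d/n}$ for at least half of the coordinate fields $\mu\equiv e_j$.

*Rank-one motion.* Take one layer with $\ell=-y^\top Wx$, where $x$ and $y$ are independent and uniform on $\{\pm m^{-1/2}\}^m$. Then $d=m^2$ and $\sigma=1/m$, so (1) is at least $\sqrt{2/n}$ on these fields. Also $V=1/m$, $\nu_1^2=1/m$ and $\beta_1=1$. If $H_\delta(Q)\le m$ and $n\ge ml$, the entire bound of Corollary 2 is $O(\sqrt{l/(mn)})$.

*Sparse motion.* Take $\Delta(f,z)=\langle f,z\rangle$ with $z$ uniform on $\{\pm1\}^d$. Then (1) is at least $\sqrt{2d/n}$ on these fields. For the $\ell_1$ gauge we have $\rho\le\sqrt{2\ln(2d)/n}$, so (3) with $\varepsilon=1$ is at most
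$$2\sqrt{\frac{H_\delta(Q)+\ln2}n}+2\sqrt{\frac{2\ln(2d)}n}.$$

## 5 CONCLUDING REMARKS

The valid transportation costs are determined by the fluctuations of the gradient at one predictor at a time. Each of them can be combined with a chaining cost whose constant matches the central limit theorem.

Several limitations remain. Theorem 4 is proved only in finite dimension under continuity assumptions. The lower bound on $c$ in Theorem 3 uses an asymmetric gauge. We have not optimized the last term of (4) or the constants in Theorem 2(c), Corollary 1 and Theorem 5. Finally, we do not improve the order of Miyaguchi's risk bound for spectrally normalized networks, where the chaining cost dominates.

## References

Amit, R., Epstein, B., Moran, S., and Meir, R. (2022). Integral probability metrics PAC-Bayes bounds. arXiv:2207.00614.

Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 8.

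Beck, A., Ochs, P., and Fadili, J. (2026). Optimal transport PAC-Bayes bounds. arXiv:2610.16560.

Beckmann, M. (1952). A continuous model of transportation. *Econometrica*, 20.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Chu, Y. and Raginsky, M. (2023). A unified framework for information-theoretic generalization bounds. arXiv:2305.11042.

Clerico, E., Shidani, A., Deligiannidis, G., and Doucet, A. (2022). Chained generalisation bounds. *COLT*.

de la Peña, V. H., Klass, M. J., and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*, 32.

Kuzborskij, I. and Szepesvári, C. (2019). Efron–Stein PAC-Bayesian inequalities. arXiv:1909.01931.

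Lemire Paquin, A., Chaib-Draa, B., and Giguère, P. (2026). Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105.

Li, S. and Xu, Y. (2026). Pointwise generalization in deep neural networks. arXiv:2605.18598.

Liu, J. (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

Maurey, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.*, 1.

McAllester, D. A. (1999). Some PAC-Bayesian theorems. *Machine Learning*, 37.

Miyaguchi, K. (2019). PAC-Bayesian transportation bound. arXiv:1905.13435.

Panchenko, D. (2003). Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.*, 31.

Samson, P.-M. (2007). Infimum-convolution description of concentration properties of product probability measures, with applications. *Ann. Inst. H. Poincaré Probab. Statist.*, 43.

Santambrogio, F. (2015). *Optimal Transport for Applied Mathematicians*. Birkhäuser.

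Talagrand, M. (1996). New concentration inequalities in product spaces. *Invent. Math.*, 126.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8.

Viallard, P., Haddouche, M., Şimşekli, U., and Guedj, B. (2024). Tighter generalisation bounds via interpolation. arXiv:2402.05101.

## A COMPLETE PROOFS OF THEOREMS 1 AND 2

Call a class of integrable functions *separable* if it has a countable subclass from which every member can be approximated by a sequence, both pointwise and in $L^1(P)$.

The classes used below are separable. Indeed, for fixed $f$, each $X_{f,v}(z)$ is continuous in $v$, so the functions $X_{f,v}$ generate a countably generated $\sigma$-field. Hence every set of triples $(v,X_{f,v},p(f,v))$ in $B\times L^q(P)\times\mathbb R$, $q\in\{1,2\}$, has a countable dense subset.

By the measurable projection theorem, suprema over $v$ are measurable in $(f,S)$ once the measures are completed. We use completions without comment.

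### A.1 An Exponential Inequality for Suprema

Let $\psi(x)=x_+-1+e^{-x_+}$. This function is convex, nondecreasing and 1-Lipschitz, and $0\le\psi(x)\le x_+^2/2$. For integrable $g$, put
$$\Psi_g(z)=\int\psi\big(g(z)-g(z')\big)P(dz').$$

**Lemma 1 (after Samson, 2007).** For every separable class $\mathcal G$,
$$\mathbb E\exp\sup_{g\in\mathcal G}\sum_{i=1}^n\big(g(z_i)-\Psi_g(z_i)\big)\le\exp\,\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^ng(z_i).$$

*Proof.* For integrable $h$, define $\phi(t)=t-P\psi(t-h)$. Then $\phi'(t)=Pe^{-(t-h)_+}\in(0,1]$. We first show that
$$Pe^{\phi(h)}\le e^{Ph}.\tag{7}$$
Put $\alpha(t)=Pe^{\phi(h\wedge t)}$ and $\beta(t)=P(h\wedge t)$. Both are locally Lipschitz, and for almost every $t$,
$$\alpha'(t)=P(h>t)\,\phi'(t)e^{\phi(t)},\qquad\beta'(t)=P(h>t).$$
As $\phi$ is 1-Lipschitz,
$$\phi'(t)e^{\phi(t)}=Pe^{\phi(t)-(t-h)_+}\le\alpha(t).$$
So $\ln\alpha-\beta$ is nonincreasing. Also $\ln\alpha(t)-\beta(t)\le t-\beta(t)=P(t-h)_+$, which tends to zero as $t\to-\infty$. Hence $\ln\alpha\le\beta$ everywhere, and letting $t\to\infty$ gives (7).

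By separability and monotone convergence, we may assume that $\mathcal G$ is finite. For $0\le k\le n$, let
$$F_k=\max_{g\in\mathcal G}\Big\{\sum_{i\le n}g(z_i)-\sum_{i\le k}\Psi_g(z_i)\Big\},\qquad G_k=\mathbb E[F_k\mid z_1,\dots,z_k].$$
Fix $z_1,\dots,z_{k-1}$, and write $\mathbb E_{>k}$ for integration over $z_{k+1},\dots,z_n$. Let $h(z)$ be the value of $\mathbb E_{>k}F_{k-1}$ at $z_k=z$. Then $Ph=G_{k-1}$.

Now fix $z_k$ too. Let $\gamma$ be a maximizer in $F_k$, chosen as a measurable function of $z_{k+1},\dots,z_n$, and put
$$u(z)=\mathbb E_{>k}\Big[\gamma(z)+\sum_{i\ne k}\gamma(z_i)-\sum_{i<k}\Psi_\gamma(z_i)\Big].$$
Then $u\le h$ and $u(z_k)-u(z)=\mathbb E_{>k}[\gamma(z_k)-\gamma(z)]$. Jensen's inequality and the monotonicity of $\psi$ and $\phi$ give
$$G_k=u(z_k)-\mathbb E_{>k}\Psi_\gamma(z_k)\le u(z_k)-P\psi\big(u(z_k)-u\big)\le\phi(u(z_k))\le\phi(h(z_k)).$$
By (7), $\mathbb E[e^{G_k}\mid z_1,\dots,z_{k-1}]\le e^{G_{k-1}}$. Iterating yields $\mathbb Ee^{G_n}\le e^{G_0}$, which is the claim. ∎

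### A.2 Abstract PAC-Bayesian Bound

Write $A(g)^2=\frac1n\sum_iP(g(z_i)-g)_+^2$.

**Lemma 2.** Let $\mathcal G$ be separable with $\mathbb E\sup_g(\sum_ig(z_i))_+\le M<\infty$. For $\varepsilon>0$, define $T\ge0$ by
$$\frac{T^2}2=\sup_{g\in\mathcal G,\ \lambda\ge0}\Big\{\lambda\sum_ig(z_i)-\sum_i\Psi_{\lambda g}(z_i)-(1+\varepsilon)\lambda M\Big\}.\tag{8}$$
Then $\mathbb Ee^{T^2/2}\le1+1/\varepsilon$, and all $g\in\mathcal G$ satisfy
$$P_Sg\le(1+\varepsilon)\frac Mn+\frac{T\,A(g)}{\sqrt n}.\tag{9}$$

*Proof.* Let $\Phi(s)$ be the supremum of $\sum_i(\lambda g-\Psi_{\lambda g})(z_i)$ over $g\in\mathcal G$ and $0\le\lambda\le s$. It is nonnegative and nondecreasing in $s$, and Lemma 1 gives $\mathbb Ee^{\Phi(s)}\le e^{sM}$.

If $M=0$, then $T=0$ almost surely. Otherwise put $b=(1+\varepsilon)M$. For every $s\ge0$,
$$e^{\Phi(s)-bs}=b\int_s^\infty e^{\Phi(s)-bt}dt\le b\int_0^\infty e^{\Phi(t)-bt}dt.$$
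The right side therefore bounds $e^{T^2/2}$. Its expectation is at most $b/(b-M)=1+1/\varepsilon$.

For (9), insert $\sum_i\Psi_{\lambda g}(z_i)\le n\lambda^2A(g)^2/2$ in (8) and optimize over $\lambda$. ∎

**Lemma 3.** Let $T(f)\ge0$ be random, with $\mathbb Ee^{T(f)^2/2}\le C$ for each $f$. With probability at least $1-\delta$, all $Q$ satisfy
$$QT^2\le2(H_\delta(Q)+\ln C).$$

*Proof.* By Tonelli's theorem and Markov's inequality, $Ue^{T^2/2}\le C/\delta$ with probability at least $1-\delta$. Apply the Donsker–Varadhan inequality $Qg\le\mathrm{KL}(Q\|U)+\ln Ue^g$ to $g=T^2/2$. ∎

### A.3 Proof of Theorem 1

If $\rho(f)<\infty$, let $T(f)$ be given by Lemma 2 for $\{X_{f,v}:\|v\|_f\le1\}$ and $M=n\rho(f)$. Otherwise put $T(f)=0$. Apply (9) to $v/s$ and let $s$ decrease to $\|v\|_f$. This gives, for all $f$ and $v$,
$$P_SX_{f,v}\le(1+\varepsilon)\rho(f)\|v\|_f+\frac{T(f)A(f,v)}{\sqrt n}.\tag{10}$$
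Set $v=\mu(f)$ and integrate over $Q$. By the Cauchy–Schwarz inequality, the last term contributes at most $A(Q,\mu)\sqrt{QT^2/n}$. Lemma 3 with $C=1+1/\varepsilon$ completes the proof. ∎

### A.4 Proof of Theorem 2

Fix $f$ and drop it from the notation. All directions below have $p(v)<\infty$. Put
$$N(v)=P_SX_v-p(v),\qquad g_v=X_v-p(v)-\tfrac12\big(X_v^2+PX_v^2\big).$$
Then $\sum_ig_v(z_i)=n(N(v)-V(v)^2)$. Optimizing along each ray gives
$$\sup_v\sum_ig_v(z_i)=\sup_v\frac{nN(v)_+^2}{4V(v)^2}.\tag{11}$$

**(a)** Note that $\kappa_p^2\le2n$. By (11), Lemma 2 applies to $\{g_v\}$ with $\varepsilon=1$ and $M=\kappa_p^2/4$. We have
$$g_v(z_i)-g_v(z)\le X_v(z_i)-X_v(z)+\tfrac12X_v(z)^2.$$
As $\psi$ is nondecreasing and 1-Lipschitz, it follows that
$$\sum_i\Psi_{\lambda g_v}(z_i)\le\tfrac n2\lambda^2A(v)^2+\tfrac n2\lambda PX_v^2\le\tfrac n2\lambda^2A(v)^2+n\lambda V(v)^2.$$
Insert this in (8) with $v=u/\lambda$. For all $u$ and all $\lambda>0$,
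$$\frac{T^2}2\ge nN(u)-\frac n2A(u)^2-\frac{2nV(u)^2}\lambda-\frac{\lambda\kappa_p^2}2.$$
The supremum over $\lambda$ of the last two terms is $-2\kappa_p\sqrt n\,V(u)$. Optimizing next over the length of $u$, we obtain
$$P_SX_u\le p(u)+\frac{2\kappa_pV(u)}{\sqrt n}+\frac{T\,A(u)}{\sqrt n}.$$
Integrate as in Section A.3, using Lemma 3 with $C=2$.

**(b)** Take $U=Q=\delta_f$. For every $\delta$, the variable $\sup_vnN(v)_+^2/V(v)^2$ exceeds $a^2(c+\ln(1/\delta))$ with probability at most $\delta$. So its mean is at most $a^2(c+1)$.

**(c)** We bound a mean through its variance, as Boucheron et al. (2013) do for the convex distance. Define $\chi(x)=x$ for $x\le0$, $\chi(x)=x-x^2/2$ on $[0,1]$, and $\chi(x)=1/2$ for $x\ge1$. This function is $C^1$, and
$$x-\tfrac12x^2\le\chi(x)\le x,\qquad\chi(x)-x\chi'(x)=\tfrac12(x_+\wedge1)^2.$$
Let $\mathcal R$ be a finite union of rays $\{sv_j:s\ge0\}$ with $PX_{v_j}^2>0$, and put
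$$Y=\max_{v\in\mathcal R}\Big\{\sum_i\chi(X_v(z_i))-\frac n2PX_v^2-np(v)\Big\}.$$
The maximum is attained, and $0\le Y\le n/2$. Since $\chi(x)\le x$, the hypothesis gives $\Pr(Y=0)\ge1/2$.

Let $v$ be a maximizer. The objective evaluated at $sv$ has derivative zero at $s=1$. Subtracting this derivative from the objective gives
$$Y=\frac12\sum_i\big(X_v(z_i)_+\wedge1\big)^2+\frac n2PX_v^2.\tag{12}$$
Let $Y_i$ be $Y$ with $z_i$ replaced by an independent copy $z_i'$. Then
$$Y-Y_i\le\chi(X_v(z_i))-\chi(X_v(z_i'))\le\big(X_v(z_i)_+\wedge1\big)+|X_v(z_i')|.$$
The Efron–Stein inequality states that $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)_+^2$. With $(x+y)^2\le2x^2+2y^2$ and (12), it gives $\operatorname{Var}Y\le4\,\mathbb EY$. Therefore
$$(\mathbb EY)^2\le\Pr(Y>0)\,\mathbb EY^2\le\tfrac12\big(4\,\mathbb EY+(\mathbb EY)^2\big),$$
so $\mathbb EY\le4$.

Finally, $Y\ge\sup_{v\in\mathcal R}\sum_ig_v(z_i)$. Let the rays exhaust a countable dense subclass. Members of this subclass with $PX_v^2=0$ almost surely contribute nothing. Monotone convergence and (11) give $\kappa_p^2/4\le4$. ∎

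### A.5 Proof of Corollary 1

Fix $f$. For $\|v\|_f\le1$, write $x=P_SX_v$, $\sigma^2=PX_v^2$, $s^2=P_SX_v^2$ and $\hat\sigma^2=s^2-x^2$. Thus $\hat\sigma^2$ is the empirical variance of $\langle v,\nabla\ell\rangle$.

Let $\xi_i$ be independent uniform signs. Symmetrization, contraction for the $2L$-Lipschitz map $t\mapsto t^2$ on $[-L,L]$, and desymmetrization (Boucheron et al., 2013, Chapter 11) give
$$\mathbb E\sup_vn(\sigma^2-s^2)\le2\,\mathbb E\sup_v\sum_i\xi_iX_v(z_i)^2\le4L\,\mathbb E\sup_v\sum_i\xi_iX_v(z_i)\le8Ln\rho.$$

Apply Lemma 2 with $\varepsilon=1$ to $\{X_v\}$ and to $\{PX_v^2-X_v^2\}$, obtaining $T_1$ and $T_2$. Put $\theta=\max(T_1,T_2)/\sqrt n$, so that $\mathbb Ee^{n\theta^2/2}\le2+2-1=3$. In the second class, $A(g)^2\le PX_v^4\le L^2\sigma^2$. So (9) gives
$$x\le2\rho+\theta\sqrt{s^2+\sigma^2},\qquad\sigma^2\le s^2+16L\rho+L\theta\sigma.$$
The second inequality implies $\sigma\le s+4\sqrt{L\rho}+L\theta$. The first, together with $x,s,\sigma\le L$, implies $x\le\sqrt{2L\rho}+\sqrt2L\theta$. If $x>0$, then $s\le\hat\sigma+x$, and hence
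$$\sqrt{s^2+\sigma^2}\le\sqrt2s+4\sqrt{L\rho}+L\theta\le\sqrt2\hat\sigma+6\sqrt{L\rho}+3L\theta.$$
Use $6\theta\sqrt{L\rho}\le\rho+9L\theta^2$ and homogeneity. For all $v$,
$$P_SX_v\le\sqrt2\,\theta\hat\sigma+(3\rho+12L\theta^2)\|v\|_f.$$
Set $v=\mu(f)$ and integrate. Since $Q[\theta^2\|\mu\|]=Q[\|\mu\|]\,Q^\mu\theta^2$, the claim follows from Cauchy–Schwarz and Lemma 3, applied to $Q$ and $Q^\mu$ on the same event. ∎

## B PROOFS OF OPTIMALITY AND DUALITY

### B.1 Proof of Theorem 3

All examples have centered Gaussian gradients in finite dimension. Thus $\sqrt n\,\nabla\Delta_S(f)$ has the law of one gradient. By the uniform law of large numbers, $A(f,v)^2\to PX_{f,v}^2$ as $n\to\infty$, uniformly over bounded $v$.

**The constants $a$ and $b$.** Take $\Delta(f,z)=\langle f,z\rangle$ with $z\sim\mathcal N(0,I_d)$, the Euclidean gauge, and $U=Q=\delta_0$. Let $G=\sqrt nP_Sz$ and $\mu=G/|G|$. Since $\sqrt n\rho\le\sqrt d$, letting $n\to\infty$ shows that
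$$\Pr\Big(|G|>a\sqrt{\ln(1/\delta)+c}+b\sqrt d\Big)\le\delta.$$
Taking $d=1$ and $\delta\to0$ gives $a\ge\sqrt2$. Taking $\delta=1/2$ and $d\to\infty$ gives $b\ge1$.

**The constant $c$.** We may assume $b=1+\varepsilon$ and $\varepsilon<1$. Put $m=\sqrt{2\ln(1/\varepsilon)}$. Let $\mathcal F$ be a union of $N$ disjoint open balls in $\mathbb R\times\mathbb R^k$, and let $U$ be uniform on their centers $f_j$.

An observation consists of independent vectors $z^{(1)},\dots,z^{(N)}$, each with law $\mathcal N(0,1)\otimes\mathcal N(0,m^2I_k/k)$. On ball $j$, put $\Delta(f,z)=\langle f-f_j,z^{(j)}\rangle$. Define the gauge by $\|(s,u)\|=s$ if $|u|\le s$, and $\infty$ otherwise.

Write $\sqrt nP_Sz^{(j)}=(g_j,y_j)$. Then $\sqrt n\rho=\mathbb E(g_1+|y_1|)_+$. Define
$$v_j=\Big(1,\frac{y_j}{|y_j|}\Big),\qquad T_j=\frac{(g_j+|y_j|-b\sqrt n\rho)_+}{A(f_j,v_j)},\qquad\mu(f_j)=\frac{T_jv_j}{A(f_j,v_j)}.$$
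For $Q$ supported on the centers,
$$A(Q,\mu)^2=QT^2,\qquad J(Q,\mu)-bQ[\rho\|\mu\|]=QT^2/\sqrt n.$$
The assumed bound with $\delta=1/2$ thus gives $QT^2/2-\mathrm{KL}(Q\|U)\le c+\ln2$. Choose $Q$ proportional to $e^{T^2/2}U$. With probability at least $1/2$,
$$\frac1N\sum_{j=1}^Ne^{T_j^2/2}\le2e^c.\tag{13}$$

Let $n\to\infty$ and then $k\to\infty$. The $T_j$ converge jointly in law to the independent variables $(g_j-\eta_0)_+$, where $\eta_0=b\,\mathbb E(g_1+m)_+-m$. Since $\mathbb E(g_1+m)_+\le m+e^{-m^2/2}=m+\varepsilon$, we have $\eta_0\le\eta:=\varepsilon(m+2)$.

Condition (13) is closed, so it has probability at least $1/2$ in the limit. Letting $N\to\infty$, the law of large numbers gives
$$2e^c\ge\mathbb Ee^{(g_1-\eta)_+^2/2}\ge\int_0^\infty\frac{e^{t^2/2-(t+\eta)^2/2}}{\sqrt{2\pi}}\,dt=\frac{e^{-\eta^2/2}}{\eta\sqrt{2\pi}}.$$
Taking logarithms finishes the proof. ∎

### B.2 Proof of Theorem 4

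Let $s\ge0$ be the supremum in (6). The function $\tau$ is jointly continuous and convex in $y$, and $\tau(f,0)=0$. For a field $y$, put $I(y)=\int e^{n\tau(f,y(f))^2/2}U(df)$.

**Weak duality.** Suppose $I(\nabla\varphi)\le\Gamma$. By definition,
$$\langle v,\nabla\varphi(f)\rangle\le p(f,v)+\tau(f,\nabla\varphi(f))A(f,v).$$
The Cauchy–Schwarz and Donsker–Varadhan inequalities give $R\langle\mu,\nabla\varphi\rangle\le\iota(R,\mu)$ for all pairs. Hence $s\le d^*$. Integrating along a flow also gives $s\le\int\iota(Q_t,\mu_t)\,dt$. It remains to assume $s<\infty$ and construct a carrying pair of cost at most $s$.

**Construction of the flux.** The set $\mathcal K=\{y\in C(\mathcal F;\mathbb R^d):I(y)\le\Gamma\}$ is a convex neighborhood of zero, because $\Gamma>1$. Its Minkowski functional $q$ is continuous and sublinear.

Since $\mathcal F$ is convex, the linear map $\nabla\varphi\mapsto Q'\varphi-Q\varphi$ is well defined. It is bounded above by $sq$. The Hahn–Banach and Riesz theorems give a finite vector measure $\mathbf m$ with
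$$\int\langle\nabla\varphi,d\mathbf m\rangle=Q'\varphi-Q\varphi\quad(\varphi\in C^1(\mathcal F)),\qquad\int\langle y,d\mathbf m\rangle\le s\quad(y\in\mathcal K).$$

The last inequality extends to bounded Borel fields with $I(y)<\Gamma$. Indeed, such a field is a limit $(U+|\mathbf m|)$-almost everywhere of uniformly bounded continuous fields. By bounded convergence, these eventually lie in $\mathcal K$.

Taking $y$ to be an arbitrary constant on a $U$-null set and zero elsewhere shows that $\mathbf m\ll U$. Write $\mathbf m=jU$. If $j=0$ almost everywhere, the pair $(U,0)$ suffices. Assume otherwise.

**Construction of the pair.** For $\lambda>0$, define $\theta(f)\ge0$ by
$$\theta e^{n\theta^2/2}=\lambda A(f,j(f)).$$
Then $e^{n\theta^2/2}\le e^{n/2}+\lambda A(f,j(f))$, which is integrable. So $Ue^{n\theta^2/2}$ increases continuously from $1$ to $\infty$ with $\lambda$. Choose $\lambda$ such that it equals $\Gamma$.

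Let $y_p(f)$ and $y_A(f)$ be the subgradients of least norm of $p(f,\cdot)$ and $A(f,\cdot)$ at $j(f)$. These fields are bounded and Borel. By homogeneity, $\langle v,y_p\rangle\le p(f,v)$ for all $v$, with equality at $v=j(f)$. The same holds for $y_A$ and $A$.

Put $\theta_k=(1-1/k)(\theta\wedge k)$. Then $\tau(f,y_p+\theta_ky_A)\le\theta_k$, so $I(y_p+\theta_ky_A)<\Gamma$. Testing $\mathbf m$ against this field and letting $k\to\infty$ gives
$$U\big[p(\cdot,j)+\theta A(\cdot,j)\big]\le s.\tag{14}$$

Finally, let $R=\Gamma^{-1}e^{n\theta^2/2}U$ and $\mu=\Gamma e^{-n\theta^2/2}j$. Since $\mu R=\mathbf m$, this pair carries $Q$ to $Q'$. Moreover,
$$A(f,\mu(f))=\frac\Gamma\lambda\theta(f),\qquad\mathrm{KL}(R\|U)+\ln\Gamma=\frac n2R\theta^2.$$
The first term of $\iota(R,\mu)$ is therefore $(\Gamma/\lambda)R\theta^2=U[\theta A(\cdot,j)]$. The second is $Up(\cdot,j)$. By (14), $\iota(R,\mu)\le s$. ∎

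## C PROOFS FOR SECTION 4

### C.1 Proof of Theorem 5

**One step.** For $f,g\in\mathcal F$, apply Lemma 2 with $\varepsilon=1$ to the single function $X=\Delta(g,\cdot)-\Delta(f,\cdot)$. It is centered, so we may take $M=\frac12\sqrt{nPX^2}$. Both $PX^2$ and $A(X)^2$ are at most $2\operatorname{dist}(f,g)^2$. Hence
$$\Delta_S(g)-\Delta_S(f)\le\sqrt{2/n}\,\operatorname{dist}(f,g)\,(1+T(f,g)).$$
Apply Lemma 3 with the prior $U\otimes U$, and write $s(R)^2=R\operatorname{dist}(f^*,\cdot)^2$. With probability at least $1-\delta$, for all $f^*$ and all $R,R'$ with $s(R),s(R')<\infty$,
$$(R'-R)\Delta_S\le\sqrt{\frac2n}\,\big(s(R)+s(R')\big)\Big(1+\sqrt{2\big(\mathrm{KL}(R\|U)+\mathrm{KL}(R'\|U)+\ln\tfrac2\delta\big)}\Big).\tag{15}$$

**Chaining.** Define the nonincreasing function
$$h(u)=\inf\{\mathrm{KL}(R\|U):s(R)\le u\}+\ln(2/\delta).$$
We claim that
$$\Delta_S(f^*)-Q_0\Delta_S\le3s_0\sqrt{\frac{\mathrm{KL}(Q_0\|U)}n}+\frac{28}{\sqrt n}\int_0^{s_0}\sqrt{h(u)}\,du.\tag{16}$$
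We may assume that $s_0>0$ and that the integral is finite. Put $u_k=2^{-k}s_0$ and $R_0=Q_0$. For $k\ge1$, choose $R_k$ with $s(R_k)\le u_k$ and $\mathrm{KL}(R_k\|U)\le h(u_k)-\frac12\ln(2/\delta)$. For $k\ge2$, (15) and $h\ge\ln2$ give
$$(R_k-R_{k-1})\Delta_S\le\frac{3\sqrt2\,u_k}{\sqrt n}\Big(1+2\sqrt{h(u_k)}\Big)\le14u_k\sqrt{\frac{h(u_k)}n}.$$
For $k=1$, the same bound holds with the additional term $3s_0\sqrt{\mathrm{KL}(Q_0\|U)/n}$. Also
$$|R_k\Delta_S-\Delta_S(f^*)|\le\sqrt2u_k,\qquad u_k\sqrt{h(u_k)}\le2\int_{u_{k+1}}^{u_k}\sqrt{h(u)}\,du.$$
Summing over $k$ proves (16).

**Comparison with the flow.** The chain rule and Cauchy–Schwarz give $|\frac d{dt}s_t^2|\le2s_tV(Q_t,\mu_t)$. So $s_t$ is locally absolutely continuous while it is positive, with $|s_t'|\le V(Q_t,\mu_t)$. By definition, $h(s_t)\le H_\delta(Q_t)+\ln2$. Since $s_t$ takes every value in $(0,s_0]$, a change of variables gives
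$$\int_0^{s_0}\sqrt{h(u)}\,du\le\int_{\{t:\,s_t>0\}}\sqrt{h(s_t)}\,|s_t'|\,dt\le\int_0^{t^*}V(Q_t,\mu_t)\sqrt{H_\delta(Q_t)+\ln2}\,dt.$$
Together with (16), this proves the theorem. ∎

### C.2 Proof of Corollary 2

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). For independent centered $D\times D$ matrices $Y_i$ with $\|Y_i\|_{\rm op}\le b$, it states that
$$\mathbb E\Big\|\sum_iY_i\Big\|_{\rm op}\le\sqrt{2\sigma^2\ln(2D)}+\frac b3\ln(2D),$$
where $\sigma^2=\max\{\|\sum_i\mathbb EY_iY_i^\top\|_{\rm op},\|\sum_i\mathbb EY_i^\top Y_i\|_{\rm op}\}$.

Take the gauge $\|v\|_w=\sum_k\omega_k(w)\|v^{(k)}\|_{\rm nuc}$. Then $\rho(w)=\mathbb E\|\sum_iY_i\|_{\rm op}$, where $Y_i$ is block diagonal with blocks $\nabla_{W_k}\Delta(w,z_i)/(n\omega_k)$. Here
$$D=Km,\qquad\sigma^2\le\max_k\frac{\nu_k^2}{n\omega_k^2},\qquad b=\max_k\frac{2\beta_k}{n\omega_k}.$$
By the definition of $\omega_k$, each term of the Bernstein bound is at most one. So $\rho\le2$, and Theorem 1 with $\varepsilon=1$ gives the claim. ∎

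### C.3 Proof of Proposition 1

Squaring (2) and integrating over $z$ gives $L^2\ge\sigma^2\operatorname{tr}\Sigma(f)$. By Cauchy–Schwarz, $\langle e_j,\Sigma(f)^{-1}e_j\rangle\ge1/\Sigma_{jj}(f)$. Put $q_j=Q[\Sigma_{jj}/\operatorname{tr}\Sigma]$. For $\mu\equiv e_j$, Jensen's inequality gives $L^2W^2\ge\sigma^2/q_j$. Since $\sum_jq_j\le1$, at least half of the indices have $q_j\le2/d$. For each of them, $2LW/\sqrt n\ge\sigma\sqrt{2d/n}$. ∎
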